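\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\IC}{\mathbb C}
\newcommand{\IE}{\mathbb E}
\newcommand{\IP}{\mathbb P}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bp}{\mathbf p}
\newcommand{\br}{\mathbf r}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cR}{\mathcal R}
\newcommand{\cO}{\mathcal O}
\newcommand{\ep}{\epsilon}
\newcommand{\om}{\omega}
\newcommand{\hT}{\widehat\Theta}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Compressed Remote Sensing with Multiple Scattering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under the Born and paraxial approximations, the response matrix of $n$
randomly placed antennas is known to determine on the order of
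$n^2/(\ln m)^2$ point scatterers on a lattice of $m$ sites. The same number
is proved here to be recoverable with neither approximation. An explicit
iteration, which needs no initial guess and has polynomial cost per step,
converges geometrically to the target with overwhelming probability.

The target is deterministic. Its Foldy-Lax system is assumed to be well
conditioned, but the scattering need not be weak and the Born series may
diverge. For amplitudes of comparable size the number of recoverable
scatterers improves to $n^2/\ln m$.
\end{abstract}

\maketitle

\section{Introduction}

An array of $n$ antennas, each of which transmits in turn while all of them
listen, collects an $n\times n$ response matrix. One may therefore hope to
image nearly $n^2$ point scatterers with it. Fannjiang, Yan and Strohmer
\cite{FYS} confirmed this in an idealized model. For a random array and a
random target on a lattice of $m$ sites, they showed that Basis Pursuit (BP)
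recovers $\cO(n^2/(\ln m)^2)$ scatterers \cite[Result B(i), Theorem 7]{FYS}.
H\"ugel, Rauhut and Strohmer \cite{HRS} extended the bound to each fixed
target. In the linear theory one logarithm can be saved if the target is
random \cite{CP1}, or if the measurements are independent \cite{CP2}, as they
are in the source and synthetic aperture problems of \cite{FYS}.

Both \cite{FYS} and \cite{HRS} use the paraxial Green function, an aperture
equal to an integer multiple of the Rayleigh aperture, and the Born
approximation. The last is the most serious restriction. Once waves are
allowed to bounce between the scatterers, the data depend nonlinearly on the
target.

For the nonlinear problem, the recovery guarantees known to us stop at
$\cO(n)$ scatterers. Subspace methods such as MUSIC \cite{MG,FN} tolerate
multiple scattering, but they need a rank deficient response matrix.
Fannjiang \cite{Fan} and Chai, Moscoso and Papanicolaou \cite{CMP} first
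recover the secondary sources induced on the scatterers, which again requires
more receivers than scatterers. Gilbert, Levinson and Schotland \cite{GLS}
analyze a nonlinear thresholding iteration for $s$ scatterers under the
coherence condition $\mu(3s+1)<1$. By the Welch bound this forces $s=\cO(n)$
when $m\ge 2n^2$. Alberti, Petit and Santacesaria \cite{APS} treat weak
multiple scattering as an error in the data, and draw a new pair of directions
for every measurement.

We prove that the quadratic law survives multiple scattering. Two difficulties
have to be met. First, the $n^2$ data are generated by only $n$ random points,
and no restricted isometry property of nearly quadratic order is available for
them even in the Born case (see \cite{HRS}). So the iterates of an algorithm
cannot be controlled uniformly. Second, the Born approximation may be wrong at
leading order. Our method tests the residual against an illumination which
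cancels the multiple scattering of the current estimate. A resolvent identity
then isolates the error at a single site, up to a gain that can be read off
the data.

Several tools are borrowed. Fresh samples are used in successive rounds as in
the golfing scheme of Gross \cite{Gro}, and they are combined by the classical
median of means. Dual vectors for non-isotropic measurements appear in Kueng
and Gross \cite{KG}. The reuse of samples by shifting and rounding goes back to
Saks and Zhou \cite{SZ}. The form used here is close to that of Hoza and
Klivans \cite{HK}, and Nakos, Song and Wang \cite{NSW} applied the idea to
sparse Fourier recovery. Dividing by a gain is analogous to dividing by the
exciting field in \cite{Fan,CMP}.

Section \ref{sec2} sets up the model and gives rough statements of the results.
Section \ref{sec3} contains the algorithm and the main theorem, together with
the variance estimate (Section \ref{sec3.1}), the contraction estimate
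(Section \ref{sec3.2}) and the Jacobian bound (Section \ref{sec3.3}).
Comparable amplitudes are treated in Section \ref{sec4}. The appendices
construct the dual system, give examples of admissible targets, and show that
one array cannot serve all targets.

\section{Problem formulation and main results}\label{sec2}

The geometry is that of \cite{FYS}. The sites $\br_j=(\bp_j,z_0)$,
$j=1,\dots,m$, with $m\ge4$, form a square lattice of mesh size $\ell$ parallel
to the coordinate axes. In the \emph{sensor ensemble} the antenna positions
$\ba_1,\dots,\ba_n$ are independent and uniform in the square $[0,A]^2$ of the
plane $\{z=0\}$. With $\om=2\pi/\lambda$ the wavenumber, put
\[
\rho=\frac{\lambda z_0}{\ell A},\qquad
G(\br,\br')=\frac{e^{i\om|\br-\br'|}}{4\pi|\br-\br'|}.
\]
Let $g(\ba)\in\IC^m$ be the normalized field that an antenna at $\ba$ produces
on the lattice. We assume throughout one of the following two settings.
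\begin{itemize}
\item[(E)] \emph{Exact propagation:} $g_j(\ba)=4\pi z_0\,G(\br_j,(\ba,0))$,
where $|\bp_j-\ba|\le z_0$ for all $j$ and all $\ba\in[0,A]^2$, and
$\rho\le\rho_0$ for a suitable absolute constant $\rho_0>0$.
\item[(P)] \emph{Paraxial propagation:}
$g_j(\ba)=e^{i\om z_0}e^{i\om|\bp_j-\ba|^2/(2z_0)}$ and $\rho\le1$.
\end{itemize}
Thus $1/\rho$ need not be an integer. The geometry enters only through the
next proposition, proved in Appendix \ref{appA}. Here $t$ denotes the
transpose and $\ba$ is uniform in $[0,A]^2$.

\begin{proposition}\label{dual}
There are an absolute constant $\beta\ge1$ and a function
$h:[0,A]^2\to\IC^m$, depending only on the geometry, such that
\begin{equation}\label{bi}
\IE\,h(\ba)g(\ba)^t=I,\quad |g_j|\le1,\quad |h_j|\le\beta,\quad
\IE|c^tg(\ba)|^2\le\beta^2\|c\|_2^2\quad(c\in\IC^m).
\end{equation}
\end{proposition}

The target is a vector $X\in\IC^m$ of scattering amplitudes with support $T$,
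where $|T|\le s\le m$. We identify $\IC^T$ with the vectors supported in $T$,
indicate restriction to $T$ by a subscript, and write $e_j$ for the coordinate
vectors. The scatterers interact through the matrix $\Gamma$ with
$\Gamma_{jl}=G(\br_j,\br_l)$ for $j\ne l$ and $\Gamma_{jj}=0$. For $Z\in\IC^T$
let $D_Z$ be the corresponding diagonal matrix on $\IC^T$, and put
\[
P_Z=(I-D_Z\Gamma_T)^{-1},\qquad M_Z=P_ZD_Z=D_ZP_Z^t,\qquad P=P_X .
\]
The exciting field $u$ due to an antenna at $\ba$ solves the Foldy-Lax equation
$u=g_T(\ba)+\Gamma_TD_Xu$. Hence the response matrix, with all orders of
scattering, is
\begin{equation}\label{resp}
R(X)=\cR[M_X],\qquad\text{where}\quad
\cR[W]_{ik}=g_T(\ba_i)^t\,W\,g_T(\ba_k).
\end{equation}
Our recovery theorems hold for any known symmetric $\Gamma$ with zero diagonal.
The choice $\Gamma=0$ is the Born approximation.

Let $\sigma\ge\|X\|_\infty$ and $K\ge1$ be given, and put
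$\delta=(256K^6)^{-1}$. We call $X$ \emph{nonresonant} if
\begin{equation}\label{NR}
\|P\|_2\le K,\qquad |P_{jj}|\ge 1/K\quad(j\in T),
\end{equation}
where $\|\cdot\|_2$ is the spectral norm. By Cramer's rule, $P_{jj}$ is the
ratio of the Foldy-Lax determinants without and with the scatterer $j$. We
measure the strength of the interaction by the row sums:
\begin{equation}\label{C1}
\sigma\sum_{l\in T}|\Gamma_{lj}|\le K\qquad(j\in T).
\end{equation}
For large dense targets it is useful to have a weaker condition. It asks for
a known splitting $\Gamma=\Gamma'+\Gamma''$, for instance into near and far
interactions, such that
\begin{equation}\label{C2}
\sigma\|\Gamma_T\|_2\le K,\qquad
\sigma\sum_{l\in T}|\Gamma'_{lj}|\le K,\qquad
\sigma\Big(\sum_{l\in T}|\Gamma''_{lj}|^2\Big)^{1/2}\le\delta\qquad(j\in T).
\end{equation}
By the Schur test, \eqref{C1} is the case $\Gamma''=0$ of \eqref{C2}. The
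constant $K$ may be arbitrarily large. Appendix \ref{appB} shows that
\eqref{NR} is automatic for absorbing scatterers, and gives targets with $K=4$
whose Born series diverges.

For fixed $K$, our first result reads roughly as follows. Theorem \ref{main}
is the precise version and includes noise.

\medskip
\noindent\textbf{Result A.} \emph{Each nonresonant target satisfying \eqref{C1},
of sparsity up to $\cO(n^2/(\ln m)^2)$, is recovered exactly from \eqref{resp}
with overwhelming probability in the sensor ensemble. The recovery is by a
geometrically convergent iteration with polynomial cost per step.}

\emph{Under \eqref{C2} the same holds for sparsity up to
$\cO(n^2/(\ln m\,\ln n)^2)$.}
\medskip

If $\Gamma=0$, every target satisfies \eqref{NR} and \eqref{C1} with $K=1$.
So the order of the sparsity bounds in \cite{FYS,HRS} is the linear, paraxial
special case of Result A, with our iteration in place of BP.

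Result A puts no lower bound on the nonzero amplitudes. With such a bound, one
logarithm can be removed (Theorem \ref{comp}).

\medskip
\noindent\textbf{Result B.} \emph{Suppose that \eqref{NR} and \eqref{C1} hold,
that $|X_j|\ge\sigma/K$ on $T$, and that $n\gg(\ln m)^2$. Then sparsity up to
$\cO(n^2/\ln m)$ is recovered exactly with overwhelming probability.}
\medskip

In both results the target is fixed before the array is drawn. In setting (P),
and on a large enough lattice, almost every array confuses two targets of
sparsity at most $n+1$ (Appendix \ref{appC}).

\section{Inverse multiple scattering}\label{sec3}

The letters $C,C_0,C_1,\dots$ denote absolute constants, and $C$ may change
from line to line.

\begin{theorem}\label{main}
Let $\ep\in(0,1/2)$ and $L=\ln(2m/\ep)$. Let $X$ be a fixed target of sparsity
at most $s$ which satisfies \eqref{NR}. Suppose that either
\begin{itemize}
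\item[(i)] \eqref{C1} holds and $n\ge C_0K^{18}\sqrt s\,L$, or
\item[(ii)] \eqref{C2} holds and $n\ge C_0K^{18}\sqrt s\,L\ln(2s)$.
\end{itemize}
Let $Y=R(X)+E$, where $E$ is independent of the array and $|E_{ik}|\le\eta$.
Then, with probability at least $1-\ep$, the iterates $X^k$ of the algorithm
below satisfy
\begin{equation}\label{concl}
\supp X^k\subset T,\qquad \|X^k-X\|_\infty\le\sigma(2K)^{-2k}
\end{equation}
for all $k\ge0$ with $\sigma(2K)^{-2k}\ge(2Km/\ep)^{C_0}\eta$. In particular
$X^k\to X$ if $E=0$.
\end{theorem}

The inputs of the algorithm are $Y$, $\Gamma$, $\Gamma'$, the numbers
$s,K,\sigma,\ep$, and the vectors $g(\ba_i),h(\ba_i)$. In case (i) we take
$\Gamma'=\Gamma$. Replacing $X,Y,\eta,\Gamma$ by
$X/\sigma,Y/\sigma,\eta/\sigma,\sigma\Gamma$, we assume from now on that
$\sigma=1$. Put
\[
\theta=(2K)^{-2},\qquad \tau_k=\theta^k,\qquad H=C_3K^7s^2q/\ep,
\]
where $q$ is the least odd integer with $q\ge C_2L$. Let $\nu$ be the least
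integer with $\theta^{\nu-1}\le1/(13s)$. Then $\nu\le C\ln(2s)$ and
$\theta^{\nu-1}\ge1/H$. The constants are chosen large in the order
$C_1,C_3,C_2,C_0$.

The algorithm is based on the identity
\begin{equation}\label{key}
M_X-M_Z=P\big[D_X(I-\Gamma_TD_Z)-(I-D_X\Gamma_T)D_Z\big]P_Z^t
=PD_{X-Z}P_Z^t .
\end{equation}
Since $P_Z^t(e_j-Z_j\Gamma_Te_j)=e_j$, multiplying \eqref{key} by $e_j^t$ on the
left and by $e_j-Z_j\Gamma_Te_j$ on the right gives exactly $P_{jj}(X_j-Z_j)$.
We shall estimate this number, and the gain $P_{jj}$, from the data.

By \eqref{key}, the derivative of $R$ at $Z$ is $J_Zv=\cR[P_ZD_vP_Z^t]$. If
$S=\supp Z$, then $I-D_Z\Gamma_T$ is block triangular with respect to $S$ and
$T\setminus S$. Hence $R(Z)$, and $J_Zv$ for $v\in\IC^S$, can be computed
without knowing $T$. Moreover
\begin{equation}\label{off}
P_Z^te_l=e_l\qquad(l\in T\setminus\supp Z).
\end{equation}
From $I-D_Z\Gamma_T=(I+D_{X-Z}\Gamma_TP)P^{-1}$ and
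$P-P_Z=PD_{X-Z}\Gamma_TP_Z$ we also get
\begin{equation}\label{near}
\|P_Z\|_2\le2K,\quad \|P-P_Z\|_2\le2K^3\|X-Z\|_\infty
\qquad\text{if }\|X-Z\|_\infty\le2\theta .
\end{equation}

\medskip
\noindent\textbf{Blocks and batches.}
A \emph{block} is a set $\cI\times\cJ$ of entries of the response matrix.
\begin{itemize}
\item In case (i), all blocks share the receivers $\cI=\{1,\dots,n_0\}$, where
$n_0=\lfloor n/2\rfloor$. Their sets $\cJ$ are disjoint from $\cI$ and from
each other. They have size $N=\lceil C_1K^{18}V\rceil$, where
$V=1+s/n+sL^2/n^2$.
\item In case (ii), the sets $\cI$ and $\cJ$ of all the blocks are pairwise
disjoint and have size $N=\lceil C_1K^{18}\sqrt s\rceil$.
\end{itemize}
A \emph{batch} consists of $q$ blocks, and we need $2\nu+2$ batches. In case
(ii) they occupy at most $CK^{18}\sqrt sL\ln(2s)\le n$ antennas. In case (i) we
have $V\le2+s/n$, so the sets $\cJ$ occupy at most
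\[
CK^{18}L\ln(2s)V\le CK^{18}\big(\sqrt sL+sL^2/n\big)\le n/2
\]
antennas. Thus the array is large enough in both cases.

For a block, an $n\times n$ matrix $U$, a site $j$ and $w\in\IC^m$, put
\[
\Theta(U;j,w)=\frac1{|\cI||\cJ|}\sum_{i\in\cI,\ k\in\cJ}
h_j(\ba_i)\,U_{ik}\,w^th(\ba_k).
\]
For a batch, $\hT(U;j,w)$ is the median of these $q$ numbers, taken separately
in the real and imaginary parts. We write $\|U\|_*$ for the root mean square of
the entries of $U$ in the first batch. Finally, $\gamma_j^S\in\IC^m$ has the
entries $\Gamma'_{lj}$ for $l\in S$ and vanishes elsewhere.

\medskip
\noindent\textbf{The algorithm.}
Given an estimate $Z$ and a tolerance $\tau$, a \emph{detection} uses one batch
and returns
\begin{equation}\label{detect}
S=\supp Z\cup\big\{j:\ |\hT(Y-R(Z);j,e_j)|>\delta\tau\big\}.
\end{equation}
The \emph{calibration} is done once. It performs a detection at
$(Z,\tau)=(0,1)$ with the first batch, with result $S_0$. With the second batch
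it computes the gains
\[
\kappa_j=1+\hT(Y;j,\gamma_j^{S_0}),\qquad j=1,\dots,m .
\]
A \emph{round} at $(Z,\tau)$ uses one batch to find the set $S$ in
\eqref{detect}, and another to compute the vector $Z^+\in\IC^S$ given by
\begin{equation}\label{round}
Z_j^+=Z_j+\kappa_j^{-1}\,\hT\big(Y-R(Z);j,e_j-Z_j\gamma_j^S\big).
\end{equation}
A \emph{sweep} from $(Z,\tau)$ consists of $\nu$ successive rounds with the
tolerances $\tau,\theta\tau,\dots,\theta^{\nu-1}\tau$. In every sweep, round $r$
uses the batches $2r+1$ and $2r+2$.

For $u=0,\dots,2s$ define the rounding map
\[
Q_{k,u}(x)=\tau_k\Big\lfloor\frac x{\tau_k}+\frac13+\frac u{6s}\Big\rfloor,
\qquad x\in\mathbb R,
\]
and let it act on the real and imaginary parts of each entry of a vector. Start
from $X^0=0$. The passage from $X^k$ to $X^{k+1}$ has three parts.
\begin{enumerate}
\item[1.] If $\tau_k\le H^{-7}$, minimize $\|Y-R(X^k)-J_{X^k}v\|_*$ over the
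vectors $v$ supported in $\supp X^k$. Accept $Z'=X^k+v$ if
$\|v\|_\infty\le2\tau_k$ and $\|Y-R(Z')\|_*\le H^{-3}\tau_k$.
\item[2.] If nothing was accepted, let $Z'$ be the result of a sweep from
$(X^k,\tau_k)$.
\item[3.] Take the least $u$ for which the real and imaginary parts of all
entries of $Z'$ are at distance at least $\tau_{k+1}/(12s)$ from the jumps of
$Q_{k+1,u}$. Put $X^{k+1}=Q_{k+1,u}(Z')$.
\end{enumerate}
The algorithm stops if an operation is undefined. Each step consists of matrix
products, linear solves, medians and roundings, so its arithmetic cost is
polynomial in $m$ and $n$.

\begin{proof}[Proof of Theorem \ref{main}]
We condition on $E$. Since $H^7\le(2Km/\ep)^{C_0}$, it suffices to treat the
steps $k$ with $\tau_k\ge H^7\eta$. In particular we may assume $H^7\eta\le1$.

We need three estimates. For $j\le m$ and $l\in T$ define, in case (i),
\[
B_{jl}=\frac1{n_0}\sum_{i=1}^{n_0}h_j(\ba_i)\,\big(P^tg_T(\ba_i)\big)_l .
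\]
By \eqref{bi} its expectation is $P_{jl}$ if $j\in T$, and $0$ otherwise. In
case (ii) we define $B_{jl}$ to be this expectation.

\begin{theorem}\label{var}
In case (i) assume only that $n\ge L$ and
\begin{equation}\label{rec}
n\ge CK^{14}\sqrt s\,\frac{\ln(2s/\ep)}{\ln(2s)} .
\end{equation}
The following statements hold in case (ii). In case (i) they hold conditionally
on the shared receivers, for all positions of these outside a set of
probability $\ep/4$.
\begin{itemize}
\item[(a)] $|B_{jl}-P_{jl}|\le\delta$ for all $j,l\in T$.
\item[(b)] Let $j\le m$, $Z,v\in\IC^T$, $\|P_Z\|_2\le2K$ and $\|w\|_1\le3K$.
For each block, $\Theta(\cR[PD_vP_Z^t];j,w)$ has the mean
\begin{equation}\label{mean}
\sum_{l\in T}B_{jl}\,v_l\,(P_Z^tw_T)_l
\end{equation}
and variance at most $\sum_l\pi_l|v_l|^2$, where $\pi_l\ge0$ and
$\sum_l\pi_l\le\delta^2/100$. The weights $\pi_l$ do not depend on $v$. In case
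(i) they do not depend on $Z$ or $w$ either.
\end{itemize}
\end{theorem}

The hypothesis of Theorem \ref{main}(i) implies \eqref{rec}. From now on, in
case (i), we fix receivers for which (a) and (b) hold. In both cases the blocks
are then independent.

Call $(Z,\tau)$ \emph{admissible} if $Z\in\IC^T$, $\|X-Z\|_\infty\le\tau$,
$\tau\ge H\eta$, and either $\tau\le\theta$ or $(Z,\tau)=(0,1)$.

\begin{theorem}\label{contr}
With probability at least $1-2m2^{-q}$, the calibration gives $S_0\subset T$,
$|X_l|\le4K\delta$ for $l\notin S_0$, and
\begin{equation}\label{gain}
|\kappa_j|\ge\frac1{2K},\qquad
\Big|\frac{B_{jj}}{\kappa_j}-1\Big|\le16K^4\delta\qquad(j\in T).
\end{equation}
Fix such gains and an admissible pair $(Z,\tau)$. With probability at least
$1-2m2^{-q}$ in its own two batches, a round at $(Z,\tau)$ returns
$Z^+\in\IC^T$ with $\|X-Z^+\|_\infty\le\theta\tau$.
\end{theorem}

\begin{theorem}\label{jac}
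With probability at least $1-\ep/4$, all $Z,v\in\IC^T$ with
$\|X-Z\|_\infty\le1/(4H^2)$ satisfy
\begin{gather}
(2H)^{-1}\|v\|_\infty\le\|J_Zv\|_*\le H\|v\|_\infty,\label{j1}\\
(4H)^{-1}\|X-Z\|_\infty\le\|R(X)-R(Z)\|_*\le H\|X-Z\|_\infty,\label{j2}\\
\|R(X)-R(Z)-J_Z(X-Z)\|_*\le H\|X-Z\|_\infty^2.\label{j3}
\end{gather}
\end{theorem}

All sweeps use the same batches, so Theorem \ref{contr} does not apply directly
to the random vector $X^k$. We show instead that $X^k$ belongs to a short
deterministic list, and that only finitely many steps need a sweep.

Let $\mathcal L_0=\{0\}$ and $\mathcal L_k=\{Q_{k,u}(X):0\le u\le2s\}$ for
$k\ge1$. We have $Q_{k,u}(0)=0$ and $|Q_{k,u}(x)-x|\le2\tau_k/3$ for real $x$.
Thus each $Z\in\mathcal L_k$ lies in $\IC^T$ and satisfies
$\|X-Z\|_\infty\le\tau_k$. It is therefore enough to prove $X^k\in\mathcal L_k$.

Call $k$ \emph{critical} if $\tau_k>H^{-7}$, or if
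$H^{-7}\tau_k<|X_l|\le\tau_k$ for some $l$. This notion does not involve the
array. The number of critical $k$ is at most
\[
(s+1)\Big(1+\frac{7\ln H}{\ln(4K^2)}\Big)\le Csq .
\]
Fix $k$ with $\tau_k\ge H^7\eta$ and fix $Z\in\mathcal L_k$. All tolerances in
the sweep from $(Z,\tau_k)$ are at least $\tau_k/H\ge H\eta$, and the input of
each round is independent of the batches of that round. By Theorem
\ref{contr}, except with probability $2\nu m2^{-q}$, the result $Z'$ satisfies
\begin{equation}\label{fine}
Z'\in\IC^T,\qquad \|X-Z'\|_\infty\le\tau_{k+1}/(13s).
\end{equation}
Take a union bound over the calibration, the critical $k$ and the members of
$\mathcal L_k$. The total is at most $Cm^4q2^{-q}\le\ep/2$. Adding the
exceptional sets of Theorems \ref{var} and \ref{jac} gives at most $\ep$.
Outside these sets we argue by induction. Let $Z=X^k\in\mathcal L_k$ and
$\tau=\tau_k$, and note that $\|E\|_*\le\eta\le H^{-7}\tau$.

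\emph{An accepted vector satisfies \eqref{fine}.} Such a vector lies in $\IC^T$
and has $\|X-Z'\|_\infty\le3\tau\le1/(4H^2)$. By \eqref{j2},
\[
\|X-Z'\|_\infty\le4H(H^{-3}\tau+\eta)\le8H^{-2}\tau\le\theta\tau/(13s).
\]

\emph{If $k$ is not critical, then part 1 accepts.} Let $S=\supp Z$ and
$f=X-Z$. For $l\notin S$ we have $|X_l|=|f_l|\le\tau$, and hence
$|f_l|\le H^{-7}\tau$. Also $\tau\le H^{-7}$. By \eqref{j1} and \eqref{j3},
\[
\|Y-R(Z)-J_Zf_S\|_*\le\eta+H\tau^2+H^{-6}\tau\le3H^{-6}\tau .
\]
The orthogonal projection of this residual onto $J_Z\IC^S$ is $J_Z(v-f_S)$. So
\eqref{j1} gives $\|v-f_S\|_\infty\le6H^{-5}\tau$. Consequently
$\|v\|_\infty\le2\tau$ and $\|X-Z'\|_\infty\le7H^{-5}\tau$. By \eqref{j2},
$\|Y-R(Z')\|_*\le7H^{-4}\tau+\eta\le H^{-3}\tau$.

It follows that a sweep is run only for critical $k$, and that \eqref{fine}
holds in every case.

\emph{Rounding returns to the list.} The jumps of $Q_{k+1,u}$ for different $u$
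are at least $\tau_{k+1}/(6s)$ apart, and all of them are at distance at least
$\tau_{k+1}/3$ from $0$. The vector $Z'$ has at most $2s$ nonzero real and
imaginary parts, and each excludes at most one of the $2s+1$ values of $u$.
Hence part 3 finds some $u$. By \eqref{fine}, no jump of $Q_{k+1,u}$ separates
a coordinate of $Z'$ from the same coordinate of $X$. Therefore
$X^{k+1}=Q_{k+1,u}(X)\in\mathcal L_{k+1}$.
\end{proof}

\begin{remark}
The response matrix is symmetric and so contains $n(n+1)/2$ numbers. For fixed
$K$, the sparsity in Theorem \ref{main} is within logarithmic factors of this
count. We have not tried to optimize the power of $K$ or the noise
amplification factor.
\end{remark}

\subsection{Proof of Theorem \ref{var}: variance estimate}\label{sec3.1}

We recall two concentration inequalities.

\begin{proposition}\label{conc}
Let $\xi_1,\dots,\xi_{n_0}$ be independent, identically distributed and
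centered, and let $y>0$.
\begin{itemize}
\item[(a)] \cite{Ben} If they are real, $|\xi_i|\le b$ and
$\IE\xi_i^2\le\varsigma^2$, then
\[
\IP\Big(\Big|\sum\xi_i\Big|\ge n_0y\Big)\le
2\exp\Big[-\frac{n_0y}{2b}\ln\Big(1+\frac{by}{\varsigma^2}\Big)\Big].
\]
\item[(b)] \cite[Section 8.9]{FR} If they are complex vectors,
$\|\xi_i\|_2\le b$, and $\IE|u^*\xi_i|^2\le\varsigma^2$ for all unit vectors
$u$, then
\[
\IP\Big(\Big\|\sum\xi_i\Big\|_2\ge b\sqrt{n_0}+y\Big)\le
\exp\Big[-\frac{y^2/2}{n_0\varsigma^2+2b^2\sqrt{n_0}+by/3}\Big].
\]
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{var}]
\emph{Case (i).} The columns of $P$ have norm at most $K$. By \eqref{bi}, the
real and imaginary parts of $h_j(P^tg_T)_l-P_{jl}$ satisfy Proposition
\ref{conc}(a) with $b=2\beta K\sqrt s$ and $\varsigma=\beta^2K$. Take
$y=\delta/2$. By concavity of the logarithm, the magnitude of the exponent is
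\[
\frac{n_0\delta}{8\beta K\sqrt s}\ln\Big(1+\frac{\delta\sqrt s}{\beta^3K}\Big)
\ge\frac{n_0\delta^2\ln(1+\sqrt s)}{8\beta^4K^2\sqrt s}
\ge\frac{n\ln(2s)}{CK^{14}\sqrt s}.
\]
By \eqref{rec} and a union bound over $j,l\in T$, statement (a) fails with
probability at most $\ep/8$.

Next let $d_j=n_0^{-1}\sum_{i\le n_0}h_j(\ba_i)g_T(\ba_i)$. Row $j$ of $B$ is
$d_j^tP$, and $\|\IE d_j\|_2\le1$. Apply Proposition \ref{conc}(b) with
\[
b=2\beta\sqrt s,\qquad \varsigma=\beta^2,\qquad
y=C\big(\sqrt{n_0s}+\sqrt{n_0L}+L\sqrt s\big).
\]
Since $y^2\ge C^2n_0L$, $y^2\ge C^2Ls\sqrt{n_0}$ and $y\ge CL\sqrt s$, the
probability there is at most $e^{-3L}\le\ep/(8m)$. Using $n\ge L$, we obtain,
except with probability $\ep/8$,
\begin{equation}\label{rows}
\sum_{l\in T}|B_{jl}|^2\le K^2\|d_j\|_2^2\le CK^2V\qquad(j=1,\dots,m).
\end{equation}

Given the receivers, the statistic in (b) is an average of $N$ independent
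copies of $(c^tg_T(\ba))(w^th(\ba))$, where $c^t=d_j^tPD_vP_Z^t$. By
\eqref{bi} its mean is $c^tw_T$, which equals \eqref{mean}. Since
$|w^th|\le3K\beta$, its variance is at most
\[
\frac{9K^2\beta^4}N\|c\|_2^2\le
\frac{36K^4\beta^4}N\sum_{l\in T}|B_{jl}|^2|v_l|^2 .
\]
By \eqref{rows} these weights sum to at most $CK^6V/N\le\delta^2/100$.

\emph{Case (ii).} Put $W=PD_vP_Z^t$ and
$\phi(\ba,\bb)=h_j(\ba)\,g_T(\ba)^tWg_T(\bb)\,w^th(\bb)$. By \eqref{bi},
$\IE\phi$ equals \eqref{mean}. Decompose $\phi-\IE\phi$ orthogonally into a
function of $\ba$, a function of $\bb$, and a function centered in each
variable. The variance of the block average is then at most
\[
N^{-1}\IE|\IE_\ba\phi|^2+N^{-1}\IE|\IE_\bb\phi|^2+N^{-2}\IE|\phi|^2 .
\]
By \eqref{bi},
\begin{align*}
\IE|\IE_\ba\phi|^2&\le CK^4\sum_l|B_{jl}|^2|v_l|^2,\\
\IE|\IE_\bb\phi|^2&\le C\|Ww_T\|_2^2\le CK^2\sum_l|(P_Z^tw_T)_l|^2|v_l|^2,\\
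\IE|\phi|^2&\le CK^2\|W\|_F^2\le CK^6\sum_l|v_l|^2,
\end{align*}
where $\|\cdot\|_F$ is the Frobenius norm. Here $\sum_l|B_{jl}|^2\le K^2$ and
$\|P_Z^tw_T\|_2\le6K^2$. So the weights sum to at most
$CK^6(1/N+s/N^2)\le\delta^2/100$.
\end{proof}

\subsection{Proof of Theorem \ref{contr}: contraction estimate}\label{sec3.2}

\begin{proof}
Let $(Z,\tau)$ be admissible and $v=X-Z$. Then $\|Z\|_\infty\le2$. Also
$\|P_Z\|_2\le2K$, by \eqref{near} or because $P_0=I$. By \eqref{NR} and Theorem
\ref{var}(a),
\begin{equation}\label{Bb}
|B_{jj}|\ge1/(2K),\qquad |B_{jl}|\le2K\qquad(j,l\in T).
\end{equation}

\emph{Medians.} By \eqref{key}, $Y-R(Z)=\cR[PD_vP_Z^t]+E$. Fix $j$ and $w$ with
$\|w\|_1\le3K$. The noise changes $\Theta$ by at most
$3\beta^2K\eta\le\delta\tau/5$. By Theorem \ref{var}(b) and Chebyshev's
inequality, each block gives a value within $\delta\tau/2+\delta\tau/5$ of
\eqref{mean}, except with probability $1/25$. If more than half of the blocks
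do so, the median is within $0.7\sqrt2\,\delta\tau<\delta\tau$ of
\eqref{mean}. Hence
\begin{equation}\label{med}
\Big|\hT(Y-R(Z);j,w)-\sum_{l\in T}B_{jl}v_l(P_Z^tw_T)_l\Big|\le\delta\tau
\end{equation}
except with probability $2^q25^{-q/2}\le2^{-q}$. The calibration uses
\eqref{med} at most $2m$ times, and so does a round. Each time, $w$ is
determined before the batch in question is looked at. We assume that all these
instances hold.

\emph{Detection.} Take $w=e_j$. If $j\notin T$, then $w_T=0$ and the sum in
\eqref{med} vanishes, so $j\notin S$. If $j\in T\setminus\supp Z$, the sum
equals $B_{jj}X_j$ by \eqref{off}. With \eqref{Bb} we obtain
\begin{equation}\label{miss}
S\subset T,\qquad |v_l|=|X_l|\le4K\delta\tau\quad(l\in T\setminus S).
\end{equation}
For $(Z,\tau)=(0,1)$ this is the assertion about $S_0$.

\emph{Gains.} Let $j\in T$. By \eqref{med}, $\kappa_j-1$ is within $\delta$ of
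$\sum_{l\in S_0}B_{jl}X_l\Gamma'_{lj}$. On the other hand $P=I+PD_X\Gamma_T$
gives
\[
P_{jj}-1=\sum_{l\in S_0}P_{jl}X_l\Gamma'_{lj}
+\sum_{l\in T\setminus S_0}P_{jl}X_l\Gamma'_{lj}
+\sum_{l\in T}P_{jl}X_l\Gamma''_{lj}.
\]
Replacing $P$ by $B$ changes the first sum by at most $K\delta$. The second sum
has modulus at most $4K^3\delta$ by \eqref{miss}. The third has modulus at most
$K\delta$ by the Cauchy-Schwarz inequality. Thus
$|\kappa_j-P_{jj}|\le7K^3\delta$ and $|\kappa_j-B_{jj}|\le8K^3\delta$, which
imply \eqref{gain}.

\emph{Update.} Let $j\in S$ and $w=e_j-Z_j\gamma_j^S$. Then $\|w\|_1\le3K$ and
\[
w_T=(I-\Gamma_TD_Z)e_j+Z_j\gamma_j^{T\setminus S}+Z_j\Gamma''_Te_j .
\]
Since $\supp Z\subset S$, \eqref{off} gives
\begin{equation}\label{focus}
P_Z^tw_T=e_j+Z_j\gamma_j^{T\setminus S}+Z_jP_Z^t\Gamma''_Te_j .
\end{equation}
Insert this in \eqref{med}. The first term contributes $B_{jj}v_j$. By
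\eqref{Bb} and \eqref{miss}, the second contributes at most
$2\cdot2K\cdot4K\delta\tau\cdot K=16K^3\delta\tau$. The third occurs only in
case (ii), where row $j$ of $B$ has norm at most $K$. It contributes at most
$2\cdot K\tau\cdot2K\delta=4K^2\delta\tau$. By \eqref{round} and \eqref{gain},
\[
|Z_j^+-X_j|\le16K^4\delta\tau+2K(16K^3+4K^2+1)\delta\tau
\le58K^4\delta\tau\le\theta\tau .
\]
For $j\notin S$ the same bound follows from \eqref{miss}.
\end{proof}

\subsection{Proof of Theorem \ref{jac}: Jacobian bound}\label{sec3.3}

\begin{proof}
We first bound $J_X$ from below. Let $\Theta_p$ be the statistic of block $p$ of
the first batch. Define independent random linear maps $F_1,\dots,F_q$ on
$\IC^T$ by
\[
(F_pv)_j=B_{jj}^{-1}\,\Theta_p\big(J_Xv;j,e_j-X_j\gamma_j^T\big).
\]
Use Theorem \ref{var}(b) and \eqref{focus} with $Z=X$ and $S=T$. They give
$\IE(F_pv)_j=v_j+\sum_l\alpha_{jl}v_l$, where $\alpha_{jl}=0$ in case (i) and
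$\sum_l|\alpha_{jl}|\le2K^3\delta$ in case (ii). The variance is at most
$4K^2\sum_l\pi_l|v_l|^2$. So for a random vector $v$ independent of $F_p$,
\[
\max_j\|((I-F_p)v)_j\|_{L^2}
\le\Big(2K^3\delta+\frac{K\delta}5\Big)\max_l\|v_l\|_{L^2}
\le\frac12\max_l\|v_l\|_{L^2}.
\]
Let $\Pi_p=(I-F_q)\cdots(I-F_{p+1})$ and $\Pi_q=I$. Iterating the last
inequality from each coordinate vector gives
$\IE\|\Pi_p\|_2\le(\IE\|\Pi_p\|_F^2)^{1/2}\le s2^{p-q}$. By Markov's inequality,
\[
\|\Pi_0\|_2\le\frac12,\qquad \sum_{p=1}^q\|\Pi_p\|_2\le\frac{16s}\ep
\]
except with probability $2s2^{-q}+\ep/8\le\ep/4$. Now
$I-\Pi_0=\sum_{p=1}^q\Pi_pF_p$, and
$|(F_pv)_j|\le6\beta^2K^2\sqrt q\,\|J_Xv\|_*$ by the Cauchy-Schwarz inequality.
Hence, for all $v\in\IC^T$,
\begin{equation}\label{low}
\|v\|_\infty\le2\|(I-\Pi_0)v\|_2
\le CK^2s^{3/2}\sqrt q\,\ep^{-1}\|J_Xv\|_*\le H\|J_Xv\|_* .
\end{equation}

The rest is deterministic. We have $\|\cR[W]\|_*\le s\|W\|_2$ and $H\ge6sK^4$.
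The upper bounds in \eqref{j1} and \eqref{j2} follow from \eqref{key} and
\eqref{near}. So does \eqref{j3}, because
\[
R(X)-R(Z)-J_Z(X-Z)=\cR[(P-P_Z)D_{X-Z}P_Z^t].
\]
By \eqref{near} we also have
$\|(J_X-J_Z)v\|_*\le H\|X-Z\|_\infty\|v\|_\infty$. With \eqref{low} this gives
the lower bound in \eqref{j1}. Taking $v=X-Z$ there and using \eqref{j3} gives
the lower bound in \eqref{j2}.
\end{proof}

\section{Scatterers of comparable amplitudes}\label{sec4}

In Theorem \ref{main}(i), one logarithm counts the rounds of a sweep and the
other counts the blocks of a batch. If the calibration finds the whole support,
each later round needs only one block.

\begin{theorem}\label{comp}
Let $X$ be a fixed target of sparsity at most $s$ which satisfies \eqref{NR},
\eqref{C1} and $|X_j|\ge\sigma/K$ for $j\in T$. Let $p\ge1$, $s\ge(\ln m)^3$ and
\[
n\ge C_0\,p\,K^{18}\sqrt{s\ln m}.
\]
Then, with probability at least $1-s^{-p}$, an algorithm with polynomial cost
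per step finds $T$ from $Y=R(X)$ and produces a sequence which converges
quadratically to $X$.
\end{theorem}

\begin{proof}
Take $\sigma=1$ and $\ep=s^{-p}$. Then $L\le3p\ln m\le n$ and \eqref{rec}
holds. We use the blocks of case (i), but only five batches. Their sets $\cJ$
occupy at most
\[
CK^{18}\Big(p\ln m+\frac{ps\ln m}n+\frac{p^3s(\ln m)^3}{n^2}\Big)\le\frac n2
\]
antennas, since $(\ln m)^2\le\sqrt{s\ln m}$. The proofs of Theorems
\ref{var}--\ref{jac} use no other assumption on $n$.

Since $4K\delta<1/K$, a successful calibration gives $S_0=T$. One round at
$(0,1)$, with the third and fourth batches, gives $Z^0\in\IC^T$ with
$\|X-Z^0\|_\infty\le\theta$. Condition on all of this, and let $\Delta_j$ be the
closed disc of radius $\theta$ about $Z_j^0$. For $r=1,\dots,q$, let $Z_j^r$,
$j\in T$, be the point of $\Delta_j$ nearest to
\[
Z_j^{r-1}+\kappa_j^{-1}\,
\Theta_r\big(Y-R(Z^{r-1});j,e_j-Z_j^{r-1}\gamma_j^T\big),
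\]
where $\Theta_r$ now belongs to block $r$ of the fifth batch. Every iterate is
within $2\theta$ of $X$, so \eqref{near} and Theorem \ref{var}(b) apply. By
\eqref{focus}, the conditional mean of $\Theta_r$ is $B_{jj}(X_j-Z_j^{r-1})$.
The weights $\pi_l$ do not depend on $Z^{r-1}$. Projection onto $\Delta_j$ does
not increase the distance to $X_j\in\Delta_j$. So \eqref{gain} gives
\[
\max_j\|Z_j^r-X_j\|_{L^2}
\le\Big(16K^4\delta+\frac{K\delta}5\Big)\max_l\|Z_l^{r-1}-X_l\|_{L^2}
\le\theta\max_l\|Z_l^{r-1}-X_l\|_{L^2}.
\]
By Markov's inequality, $\|X-Z^q\|_\infty\le1/(4H^2)$ except with probability
$16H^4s\theta^{2q}\le\ep/4$.

From $Z^q$ on, repeatedly replace $Z$ by $Z+v$, where $v\in\IC^T$ minimizes
$\|Y-R(Z)-J_Zv\|_*$. Then $J_Z(Z+v-X)$ is an orthogonal projection of the
residual in \eqref{j3}. Hence \eqref{j1} gives
\[
\|X-(Z+v)\|_\infty\le2H^2\|X-Z\|_\infty^2\le\tfrac12\|X-Z\|_\infty .
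\]
The exceptional probabilities add up to at most $3\ep/4+4m2^{-q}\le\ep$.
\end{proof}

\section{Conclusions}

The quadratic dependence of the number of recoverable scatterers on the number
of antennas does not rely on linearization. It holds for the Foldy-Lax model
with the exact Green function, for every aperture above a constant multiple of
the Rayleigh aperture, and for each fixed well conditioned target. Under the
row sum condition, multiple scattering costs only a power of the conditioning
constant $K$.

The constants in our bounds are large, and we have not tested the algorithm
numerically. The noise bound is polynomial in $Km/\ep$ and assumes noise
independent of the array. We do not know whether a single logarithm suffices
under multiple scattering when the amplitudes are arbitrary. Synthetic aperture
data are not covered, since they consist of the diagonal of $R(X)$ and our
method uses off-diagonal blocks.

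\appendix

\section{Proof of Proposition \ref{dual}}\label{appA}

In both settings $|g_j|\le1$ is clear.

In setting (P), $\bar g_jg_l$ is a unimodular constant times
$e^{i\om\ba\cdot(\bp_j-\bp_l)/z_0}$. So the $g_j$ are orthonormal for the
uniform probability measure on $[0,k\rho A]^2$, for each integer $k\ge1$. The
square $\Omega$ with $k=\lfloor1/\rho\rfloor$ lies in the aperture and has side
at least $A/2$. Put $h=\bar g\,1_\Omega/\IP(\ba\in\Omega)$. The square with
$k=\lceil1/\rho\rceil$ contains the aperture and has side at most $2A$, so
$\IE|c^tg|^2\le4\|c\|_2^2$. Thus \eqref{bi} holds with $\beta=4$.

In setting (E), write $\ba=Au$, $y_j=(Au-\bp_j)/z_0$ and $F(y)=\sqrt{1+|y|^2}$.
Then $g_j=e^{i\om z_0F(y_j)}/F(y_j)$. The hypothesis gives $A\le\sqrt2z_0$ and
$|y_j|\le1$ for $u\in[0,1]^2$. Hence $|y_j|\le3$ for $u\in[-1,2]^2$. For
$j\ne l$ put
\[
\mathbf d=\frac{\bp_j-\bp_l}{|\bp_j-\bp_l|},\qquad
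\Lambda=\frac{\om A|\bp_j-\bp_l|}{z_0}=\frac{2\pi|\bp_j-\bp_l|}{\rho\ell}.
\]
The phase of $\bar g_jg_l$ is $\Lambda\psi(u)$, where
\[
\nabla\psi(u)=\int_0^1\nabla^2F\big(y_j+r(y_l-y_j)\big)\,\mathbf d\,dr .
\]
Since $\nabla^2F\ge F^{-3}I$, we have $\mathbf d\cdot\nabla\psi\ge10^{-3/2}$ on
$[-1,2]^2$. On this square, the derivatives of $\nabla\psi$ and of $1/F(y_j)$ up
to order three are bounded by an absolute constant. Let $\chi$ be a fixed smooth
function supported in $[-1,2]^2$. Three integrations by parts in the direction
$\mathbf d$ give $|\int\chi\bar g_jg_l\,du|\le C_\chi\Lambda^{-3}$. Summing over
the two-dimensional lattice, we get
\begin{equation}\label{dd}
\sum_{l\ne j}\Big|\int\chi\,\bar g_jg_l\,du\Big|\le C_\chi\rho^3 .
\end{equation}

First take $\chi\ge1_{[0,1]^2}$. Then \eqref{dd} and the Schur test give
$\IE|c^tg|^2\le\int\chi|c^tg|^2\,du\le C\|c\|_2^2$. Next take a nonzero $\chi$
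with $0\le\chi\le1_{[0,1]^2}$, and put $Q=\int\chi\,\bar gg^t\,du$. Its diagonal
entries are at least $\frac12\int\chi$. For $\rho_0$ small, its off-diagonal row
sums are at most $\frac14\int\chi$ by \eqref{dd}. So $Q^{-1}$ has norm at most
$4/\int\chi$ on $\ell^\infty$. The function $h=\chi\,Q^{-1}\bar g$ is therefore
bounded by an absolute constant, and $\IE\,hg^t=Q^{-1}Q=I$. \qed

\section{Nonresonant targets}\label{appB}

\begin{proposition}
Let $\gamma=\sigma\|\Gamma_T\|_2$.
\begin{itemize}
\item[(a)] If $\gamma<1$, then \eqref{NR} holds with
$K=\max\{2,(1-\gamma)^{-1}\}$.
\item[(b)] Let $\Gamma$ be given by the Green function. Suppose that the
scatterers are absorbing, in the sense that
$\operatorname{Im}X_j\ge(\frac\om{4\pi}+\frac\alpha\sigma)|X_j|^2$ for some
$\alpha>0$ and all $j$. Then \eqref{NR} holds with
$K=1+\max\{\gamma,\gamma^2\}/\alpha$, however large $\gamma$ is.
\end{itemize}
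\end{proposition}

\begin{proof}
(a) Let $W=D_X\Gamma_T$. The Neumann series gives $\|P\|_2\le(1-\gamma)^{-1}$.
For $u=Pe_j$ we have $\|u-e_j\|_2=\|Wu\|_2\le\|u\|_2$. Squaring gives
$\operatorname{Re}P_{jj}\ge1/2$.

(b) The matrix $\operatorname{Im}\Gamma_T+\frac\om{4\pi}I$ has the entries
$\sin(\om|\br_j-\br_l|)/(4\pi|\br_j-\br_l|)$. It is positive semidefinite,
because this kernel is the Fourier transform of a positive measure on a sphere.
Hence $\operatorname{Im}u^*(D_X^{-1}-\Gamma_T)u\le-(\alpha/\sigma)\|u\|_2^2$,
and $M_X=(D_X^{-1}-\Gamma_T)^{-1}$ has norm at most $\sigma/\alpha$. So
$P=I+M_X\Gamma_T$ has norm at most $1+\gamma/\alpha$. If $X'$ is $X$ with the
scatterer $j$ removed, then likewise $\|M_{X'}\|_2\le\sigma/\alpha$. The Schur
complement formula gives $1/P_{jj}=1-X_j(\Gamma_TM_{X'}\Gamma_T)_{jj}$, whose
modulus is at most $1+\gamma^2/\alpha$.
\end{proof}

Suppose the scatterers are at mutual distance at least $d$. The $k$-th nearest
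neighbor of a scatterer is then at distance at least $d\sqrt k/C$, so
\[
\sum_{l\in T}|\Gamma_{lj}|\le\frac{C\sqrt s}d,\qquad
\Big(\sum_{l\in T}|\Gamma_{lj}|^2\Big)^{1/2}\le\frac{C\sqrt{\ln(2s)}}d .
\]
These bounds apply to \eqref{C1} and, with $\Gamma'=0$, to the last condition in
\eqref{C2}.

For an example with strong scattering, take any number of pairs $\{j,l\}$ of
adjacent sites, with $X_j=X_l=2/\Gamma_{jl}$ and $\sigma=\|X\|_\infty$. As the
pairs move apart, $D_X\Gamma_T$ and $P$ tend to block diagonal matrices with the
blocks
\[
\begin{pmatrix}0&2\\2&0\end{pmatrix}\qquad\text{and}\qquad
-\frac13\begin{pmatrix}1&2\\2&1\end{pmatrix}.
\]
So for well separated pairs, \eqref{NR} and \eqref{C1} hold with $K=4$ although
the Born series diverges.

\section{Hidden scatterers}\label{appC}

\begin{proposition}
In setting (P), let $\sqrt m\ge n+1$ and $\Gamma_{jl}\ne0$ for $j\ne l$. For
almost every array there are two distinct targets of sparsity at most $n+1$
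which have invertible Foldy-Lax systems and the same response matrix.
\end{proposition}

\begin{proof}
Let $T=\{0,\dots,n\}$ label consecutive sites along the first axis. On $T$ we
have $g_l(\ba_i)=g_0(\ba_i)\,b_l\,\zeta_i^{-l}$. Here the $b_l$ are unimodular
constants with $b_0=1$, and $\zeta_i=e^{i\om\ell\xi_i/z_0}$ with $\xi_i$ the
first coordinate of $\ba_i$. Define $c\in\IC^T$ by
\[
\sum_{l=0}^nc_lb_lx^l=\prod_{i=1}^n(1-\zeta_ix).
\]
Then $c_0=1$ and $c^tg_T(\ba_i)=0$ for every $i$. Put $X_0=0$ and
$X_l=c_l/(\Gamma_Tc)_l$ for $l\ge1$.

These denominators and $\det(I-D_X\Gamma_T)$ are rational functions of
$\zeta\in\IC^n$. They do not vanish at $\zeta=0$, where $c=e_0$ and $X=0$. So
they are nonzero almost everywhere on the torus $|\zeta_i|=1$, and hence for
almost every array.

By construction $(I-D_X\Gamma_T)c=e_0$, that is, $P_Xe_0=c$. For small $y\ne0$
the target $Z=X+ye_0$ also has an invertible system. The identity \eqref{key}
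holds on any index set containing both supports, and gives
$M_X-M_Z=-y\,c\,(P_Ze_0)^t$. Therefore $R(X)=R(Z)$.
\end{proof}

The construction gives no bound on $K$. It leaves open whether one array can
serve all targets of nearly quadratic sparsity that satisfy \eqref{NR} and
\eqref{C1} with a fixed $K$.

\end{document}
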